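# Sharp Penalty Growth for the Convergence of Diagonal Bregman Proximal Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a nondecreasing quadratic penalty parameter $r_n$ must grow for the exact diagonal Bregman proximal method to converge as a whole sequence. The kernel is differentiable and strictly convex on $\mathbb R^d$, $d\ge2$, with surjective gradient. The steps are bounded above and away from zero, and the problems satisfy Slater's condition and have a coercive constraint. The usual hypothesis $\sum 1/r_n<\infty$ is not necessary: the method converges on all such convex problems if and only if $\liminf r_n/n>0$. For data of class $C^{k,\alpha}$, the necessary and sufficient condition is $\sum r_n^{-\gamma}<\infty$, where $\gamma=k+\alpha$ if $d=2$ and $\gamma=\min\{k+\alpha,2\}$ if $d\ge3$.

## 1. Introduction

Given convex functions $f_0,\dots,f_m:\mathbb R^d\to\mathbb R$, we consider the problem

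$$(P):\quad\min\{f_0(x):x\in C\},\qquad C=\{x:f_i(x)\le0,\ i=1,\dots,m\},$$

and its quadratic exterior penalizations

$$F_n=f_0+r_ng^2,\qquad g=\Big(\sum_{i=1}^m(f_i^+)^2\Big)^{1/2}.$$

With the Bregman distance $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$, one proximal step on each $F_n$ gives the method

$$x^n=\arg\min\{F_n(\cdot)+\lambda_n^{-1}D_h(\cdot,x^{n-1})\}.\tag{1}$$

The Euclidean case goes back to [1, 2]. The Bregman version is the algorithm $(\mathrm{DBPM})_2$ of Kabbadj [3], taken here with exact steps. He bounds by $O(1/r_n)$ the distance between the Bregman envelopes of the penalized and constrained objectives. Assuming

$$\sum_n1/r_n<\infty,\tag{2}$$

he concludes that the cluster points are optimal. We ask what (2) is really needed for, and what the right condition is.

Optimality of the cluster points requires no growth rate (Lemma 1). The growth of $r_n$ matters when $(P)$ has several solutions and the whole sequence is to converge. For general convex data, the standard Euclidean results rest on summability conditions due to Cabot [4], Attouch and Czarnecki [5], and Attouch, Czarnecki and Peypouquet [6]. The condition of [6] reads

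$$\sum_n\lambda_nr_n\big[(g^2)^*(\xi/r_n)-\sigma_C(\xi/r_n)\big]<\infty\quad\text{for every normal vector }\xi\text{ to }C,$$

where $\sigma_C$ is the support function. Conditions of this type remain in use [7]. Since $g$ is locally Lipschitz, this one forces $\sum\lambda_n/r_n<\infty$ whenever $C\ne\mathbb R^d$. For other penalty schemes, convergence without summability is known under structural assumptions on the data [8, 9]. On the negative side, central paths of smooth convex problems can oscillate [10].

To our knowledge, the exact threshold has not been identified. We find it in the setting of [3]: $0<\underline\lambda\le\lambda_n\le\overline\lambda$, Slater's condition holds, and one constraint is coercive. For each kernel allowed in [3, Section 4], method (1) converges on all problems of a given class if and only if the corresponding condition holds.

| Convex data | Dimension | Condition |
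|---|---|---|
| arbitrary, or $C^1$ | $d\ge2$ | $\liminf r_n/n>0$ |
| $C^{k,\alpha}$ | $d=2$ | $\sum r_n^{-(k+\alpha)}<\infty$ |
| $C^{k,\alpha}$ | $d\ge3$ | $\sum r_n^{-\min\{k+\alpha,2\}}<\infty$ |
| $C^\infty$ | $d\ge3$ | $\sum r_n^{-2}<\infty$ |

Here $k\ge1$, $0<\alpha\le1$, and Hölder conditions are local.

The first line is the main result. It covers $r_n=n$, for which the penalization errors are in general not summable. Its proof compares each iterate with a few suitably chosen earlier iterates, and the resulting errors telescope.

Section 2 contains two lemmas. Section 3 proves sufficiency, and Section 4 proves necessity.

## 2. Preliminary

We write $f^*$ for the optimal value of $(P)$, $X^*$ for its solution set, and $t_n=\lambda_1+\dots+\lambda_n$. Throughout, we assume the following.

**(A)** $h:\mathbb R^d\to\mathbb R$ is differentiable and strictly convex, and $\operatorname{Im}\nabla h=\mathbb R^d$.

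**(B)** $X^*\neq\emptyset$, and there is a multiplier, that is, some $p\in\mathbb R_+^m$ with $f_0+\sum p_if_i\ge f^*$ on $\mathbb R^d$.

**(C)** $\lambda_n>0$, $t_n\to\infty$, and $0<r_1\le r_2\le\cdots$ with $r_n\to\infty$.

Slater's condition together with a coercive constraint implies (B). By (B), $f_0\ge f^*-\|p\|g$, so

$$F_n\ge f^*-\frac{\|p\|^2}{4r_n}.\tag{3}$$

By (A), $h$ is supercoercive and $\nabla h$ is a homeomorphism of $\mathbb R^d$ [11, Section 26]. Thus (1) is well defined, and

$$v^n:=\lambda_n^{-1}\big(\nabla h(x^{n-1})-\nabla h(x^n)\big)\in\partial F_n(x^n).$$

The three-point identity [12] gives, for all $z\in\mathbb R^d$,

$$D_h(z,x^n)+D_h(x^n,x^{n-1})-D_h(z,x^{n-1})=\lambda_n\langle v^n,z-x^n\rangle\le\lambda_n\big(F_n(z)-F_n(x^n)\big).\tag{4}$$

Expanding $D_h(z+\xi,x)\ge0$ for unit vectors $\xi$ shows that

$$\|\nabla h(x)\|\le D_h(z,x)+\max_{\|\xi\|=1}h(z+\xi)-h(z).\tag{5}$$

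In particular, $D_h(z,\cdot)$ has bounded sublevel sets. Moreover, for $z,z'$ in a bounded set and all $x$,

$$|D_h(z',x)-D_h(z,x)|\le K\|z'-z\|\,(1+D_h(z,x)).\tag{6}$$

The letter $K$ denotes constants that may change from line to line.

The first lemma adapts a standard Euclidean argument; compare [4, 8].

**Lemma 1.** *Put $\delta_n=\inf_{z\in X^*}D_h(z,x^n)$.*

*(i) If $\{x^n\}$ or $X^*$ is bounded, then $\delta_n\to0$, the sequence $\{x^n\}$ is bounded, and its cluster points lie in $X^*$.*

*(ii) If $D_h(z,x^n)$ has a finite limit for every $z\in X^*$, then $\{x^n\}$ converges to a point of $X^*$.*

*Proof.* (i) Let $E_n=F_n(x^n)-f^*$. By (4), $\delta_n\le\delta_{n-1}-\lambda_nE_n$. Since $r_n\to\infty$, any sequence $\{y^j\}$ with $\limsup F_{n_j}(y^j)\le f^*$ and $n_j\to\infty$ has all its cluster points in $X^*$.

Suppose that $\limsup E_{n_j}\le0$ along a subsequence. Then $\{x^{n_j}\}$ is bounded. Otherwise $X^*$ is bounded, and we could fix $z\in X^*$ and take $y^j\in[z,x^{n_j}]$ at distance $1+\operatorname{diam}X^*$ from $z$. By convexity, this contradicts the preceding observation. It follows that $\delta_{n_j}\to0$.

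Hence, for each $\epsilon>0$, there is $\eta>0$ such that $\delta_n>\epsilon$ implies $E_n\ge\eta$ for large $n$. Eventually, therefore,

$$\delta_n\le\max\{\epsilon,\ \delta_{n-1}-\eta\lambda_n\}.$$

Since $t_n\to\infty$, we get $\delta_n\to0$. When $X^*$ is bounded, (5) now shows that $\{x^n\}$ is bounded.

Choose $z^n\in X^*$ with $D_h(z^n,x^n)\to0$. By supercoercivity $\{z^n\}$ is bounded, and by strict convexity $z^n-x^n\to0$. This proves (i).

(ii) The sequence is bounded by (5), so it has a cluster point $z\in X^*$. Then $D_h(z,x^n)\to0$, which excludes any other cluster point. □

The next lemma, on real sequences, is where linear growth of $r_n$ is used.

**Lemma 2.** *Assume $t_n\le\Lambda r_n$ for all $n\geq1$, and put $r_0=0$. Let $M_n$ and $W_n$ be real numbers such that $M_0=0$, $M_n\ge-\overline M$ for all $n\ge0$, and*

$$\sum_{n=q+1}^N\lambda_n\big[(r_n-r_q)W_n-(M_n-M_q)\big]\ge0\qquad(0\le q<N).\tag{7}$$

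*Then $\sum_{n=1}^N\lambda_nW_n\ge-24\Lambda\overline M$ for every $N$.*

*Proof.* For $l\in\mathbb Z$, let

$$\mu_l=\min\{M_n:n\ge0,\ r_n<2^{l+1}\},$$

and let $q(l)$ be the first index attaining this minimum. The numbers $\mu_l\in[-\overline M,0]$ are nonincreasing, and the indices $q(l)$ are nondecreasing. The set $Q=\{q(l):l\in\mathbb Z\}$ contains $0$.

For $q\in Q$ and $n>q$, define

$$\pi_n^q=\frac{r_n-r_q}{\max\{r_q,r_n-r_q\}},\qquad \omega_n^q=\frac1{\max\{r_q,r_n-r_q\}}\prod_{\substack{q'\in Q\\q<q'<n}}(1-\pi_n^{q'}).$$

The number $\pi_n^q\in[0,1]$ is nondecreasing in $n$, and it equals $1$ when $r_n\ge2r_q$. Thus $\omega_n^q$ is nonincreasing in $n$, and $0\le\omega_n^q\le2/r_n$. Since $\pi_n^0=1$, telescoping gives

$$\sum_{q\in Q,\ q<n}\omega_n^q(r_n-r_q)=1-\prod_{q\in Q,\ q<n}(1-\pi_n^q)=1.$$

By Abel summation, (7) remains true when its $n$th term is multiplied by $\omega_n^q$. Adding these inequalities over $q\in Q$, $q<N$, we obtain

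$$\sum_{n=1}^N\lambda_nW_n\ge\sum_{n=1}^N\lambda_n\sum_{q\in Q,\ q<n}\omega_n^q(M_n-M_q).\tag{8}$$

Let $n\in I_l:=\{n:2^l\le r_n<2^{l+1}\}$. Then $r_n>2r_{q(l-2)}$, so $\omega_n^q=0$ for $q<q(l-2)$. Any $q\in Q$ larger than $q(l)$ satisfies $r_q\ge2^{l+1}$, hence $q>n$. So only $q(l-2)$, $q(l-1)$ and $q(l)$ can contribute to the inner sum in (8). For each of them, $M_n-M_q\ge\mu_l-\mu_{l-2}$.

Finally, if $I_l\neq\emptyset$, then $\sum_{n\in I_l}\lambda_n/r_n\le2^{-l}t_{\max I_l}\le2\Lambda$. The right side of (8) is therefore at least

$$-12\Lambda\sum_{l\in\mathbb Z}(\mu_{l-2}-\mu_l)\ge-24\Lambda\overline M.\qquad\square$$

## 3. Analysis of the Penalized Bregman Proximal Method

Adding a constant to $f_0$ does not change the iterates, so in this section we take $f^*=0$.

**Theorem 1.** *Assume $\Lambda:=\sup_nt_n/r_n<\infty$. Then $\{x^n\}$ converges to a solution of $(P)$. Moreover, for all $z\in X^*$ and $N\geq1$,*

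$$D_h(z,x^N)+\sum_{n=1}^ND_h(x^n,x^{n-1})\le D_h(z,x^0)+6\Lambda\|p\|^2.\tag{9}$$

*Proof.* With $r_0=0$, put

$$a_n=r_ng(x^n),\qquad M_n=r_nf_0(x^n)+a_n^2,\qquad W_n=f_0(x^n)+2a_ng(x^n).$$

Then $M_0=0$ and $r_nW_n=M_n+a_n^2$. By (3), $M_n\ge-\|p\|^2/4$.

The function $g$ is convex and finite, hence locally Lipschitz. Up to a constant, the convex functions $F_n$ and $f_0+2a_ng$ differ by $r_n(g-g(x^n))^2=O(\|\cdot-x^n\|^2)$. They therefore have the same subdifferential at $x^n$, and

$$W_n+\langle v^n,x-x^n\rangle\le f_0(x)+2a_ng(x)\qquad(x\in\mathbb R^d).\tag{10}$$

Take $x=x^q$ with $q<n$, and multiply by $r_q$:

$$r_qW_n+r_q\langle v^n,x^q-x^n\rangle\le M_q-a_q^2+2a_na_q\le M_q+a_n^2=M_q-M_n+r_nW_n.$$

Together with (4), this yields

$$\lambda_n\big[(r_n-r_q)W_n-(M_n-M_q)\big]\ge r_q\big[D_h(x^q,x^n)-D_h(x^q,x^{n-1})\big].$$

Summed over $q<n\le N$, the right side equals $r_qD_h(x^q,x^N)\ge0$. Thus (7) holds, and Lemma 2 gives

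$$\sum_{n=1}^N\lambda_nW_n\ge-6\Lambda\|p\|^2.$$

For $z\in X^*$, inequality (10) says that $B_n(z):=\langle v^n,x^n-z\rangle-W_n\ge0$. Summing the identity in (4), we find

$$D_h(z,x^N)+\sum_{n=1}^ND_h(x^n,x^{n-1})+\sum_{n=1}^N\lambda_nB_n(z)=D_h(z,x^0)-\sum_{n=1}^N\lambda_nW_n.$$

This proves (9), and also $\sum\lambda_nB_n(z)<\infty$. By (5) and Lemma 1, the sequence is bounded and its cluster points are solutions.

Let $z,z'$ be two cluster points. The numbers

$$\langle\nabla h(x^n)-\nabla h(x^{n-1}),z-z'\rangle=\lambda_n\big(B_n(z)-B_n(z')\big)$$

are absolutely summable, so $\langle\nabla h(x^n),z-z'\rangle$ converges. Passing to the limit along the two subsequences gives $\langle\nabla h(z)-\nabla h(z'),z-z'\rangle=0$. Hence $z=z'$. □

The last step is the classical argument of Opial. Comparing an iterate with its predecessor and with a solution, using the homogeneity of the square, is familiar from rate estimates for accelerated penalty methods [13]. Lemma 2 extends this comparison to arbitrarily irregular nondecreasing parameters.

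For smooth data, we compare the iterates with a moving point whose path has finite length. This device is due to the works on penalty trajectories, see [8, 14]. We choose the path so that it cancels the whole term of order $1/r_n$ in (3).

**Theorem 2.** *If $f_0,\dots,f_m$ are of class $C^{1,\alpha}$ and $\sum\lambda_nr_n^{-1-\alpha}<\infty$, then $\{x^n\}$ converges to a solution of $(P)$.*

*Proof.* Fix $z\in X^*$, and let $I$ be the set of constraints active at $z$. Consider

$$J(e)=\langle\nabla f_0(z),e\rangle+\sum_{i\in I}\big(\langle\nabla f_i(z),e\rangle^+\big)^2.$$

By (B), $\nabla f_0(z)=-\sum_{i\in I}p_i\nabla f_i(z)$, so $J$ is bounded below. It is quadratic on each of finitely many polyhedra, so by the Frank–Wolfe theorem it has a minimizer $e$.

Put $\bar p_i=2\langle\nabla f_i(z),e\rangle^+$ for $i\in I$, and $\bar p_i=0$ otherwise. The equation $\nabla J(e)=0$ shows that $\bar p$ is a multiplier and that $J(e)=-\|\bar p\|^2/4$.

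Let $z^n=z+e/r_n$. Taylor's formula and (3), applied with $\bar p$, give

$$F_n(z^n)=\frac{J(e)}{r_n}+O(r_n^{-1-\alpha})\le\inf F_n+Kr_n^{-1-\alpha}.$$

By (4) and (6), the numbers $A_n=1+D_h(z^n,x^n)$ satisfy

$$A_n\le\Big(1+K\big(r_{n-1}^{-1}-r_n^{-1}\big)\Big)A_{n-1}+K\lambda_nr_n^{-1-\alpha}\qquad(n\ge2).$$

Both perturbations are nonnegative and summable, so $A_n$ converges. By (6), $D_h(z,x^n)$ converges too, and Lemma 1(ii) applies. □

In the plane, each additional derivative weakens the condition further.

**Theorem 3.** *Let $d=2$. Assume that Slater's condition holds and that $X^*$ and $\{\lambda_n\}$ are bounded. If $f_0,\dots,f_m$ are of class $C^{k,\alpha}$ and $\sum\lambda_nr_n^{-s}<\infty$, where $s=k+\alpha$, then $\{x^n\}$ converges to a solution of $(P)$.*

*Proof.* Lemma 1(i) applies. By (3) and (4),

$$D_h(x^n,x^{n-1})\le\delta_{n-1}+\frac{\lambda_n\|p\|^2}{4r_n}\to0,$$

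so $x^n-x^{n-1}\to0$. If $\nabla f_0$ vanishes at a solution, then $F_n\ge0$, and (4) with Lemma 1(ii) gives convergence. We may thus assume that $\nabla f_0\ne0$ on $X^*$. Then $X^*$ has empty interior.

Suppose there are two cluster points. Choose orthonormal coordinates $x=(u,y)$ in which they are $(u^-,0)$ and $(u^+,0)$, with $u^-<u^+$, and in which a Slater point $\hat x$ has $\hat y\le0$. The set $X^*$ lies in the $u$-axis. Fix $u^-<a<b<u^+$, and consider the finite convex functions

$$V_n(u)=\inf_yF_n(u,y).$$

We first expand $V_n(c)$ for $c\in\{a,b\}$. Let $I$ be the active set at $(c,0)$. For $i\in I\cup\{0\}$, the function $f_i(\cdot,0)$ has a local maximum at $c$, so $\nabla f_i(c,0)=(0,\beta_i)$. For $i\in I$ we have $\beta_i\hat y\le f_i(\hat x)<0$, so $\beta_i>0$. By (B), $I\ne\emptyset$ and $\beta_0<0$.

Let $T_i$ be the Taylor polynomial of degree $k$ of $f_i(c,\cdot)$ at $0$. Then

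$$R(\tau,\epsilon)=\frac{T_0(\epsilon\tau)}\epsilon+\sum_{i\in I}\Big(\frac{T_i(\epsilon\tau)}\epsilon\Big)^2$$

is a polynomial, and $R(\tau,0)=\beta_0\tau+\tau^2\sum_I\beta_i^2$ has a nondegenerate minimum at some $\tau_0>0$. Uniformly for $\tau\in[\tau_0/2,2\tau_0]$,

$$F_n(c,\tau/r_n)=r_n^{-1}R(\tau,1/r_n)+O(r_n^{-s}).$$

For large $n$, the left side is smaller at $\tau_0$ than at both endpoints. Being convex in $\tau$, it attains its global minimum in this interval. By the implicit function theorem, the minimizer $\tau_c(\epsilon)$ of $R(\cdot,\epsilon)$ on the interval is analytic near $\epsilon=0$. Hence

$$V_n(c)=P_c(1/r_n)+O(r_n^{-s}),$$

where $P_c(\epsilon)=\epsilon R(\tau_c(\epsilon),\epsilon)$ is analytic near $0$.

The function $P_b-P_a$ does not change sign for small $\epsilon>0$. Reversing the $u$-axis if necessary, we may assume $V_n(a)\le V_n(b)+Kr_n^{-s}$. By convexity, $V_n(a)\le V_n(u)+Kr_n^{-s}$ for all $u\ge b$ in a given bounded set.

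For large $n$, put $z^n=(a,\tau_a(1/r_n)/r_n)$. This sequence has finite length, tends to $z=(a,0)$, and satisfies $F_n(z^n)\le V_n(a)+Kr_n^{-s}$. Write $x^n=(u_n,y_n)$. By (4) and (6), there are summable $e_n\ge0$ such that, for large $n$,

$$D_h(z^n,x^n)\le D_h(z^{n-1},x^{n-1})+e_n\qquad\text{whenever }u_n\ge b.\tag{11}$$

Let $j\to\infty$ along a subsequence with $x^j\to(u^+,0)$, and let $i$ be the last index before $j$ with $u_i<b$. Then $i\to\infty$, and $x^i\to(b,0)$ because $x^{i+1}-x^i\to0$. Summing (11) over $i<n\le j$ and passing to the limit gives

$$D_h(z,(u^+,0))\le D_h(z,(b,0)).$$

This is impossible, since $u\mapsto D_h(z,(u,0))$ is strictly increasing for $u\ge a$. □

**Remarks 1.** Let $h=\frac12\|\cdot\|^2$.

(i) The convergence statements of Theorems 1–3 remain true when $x^n$ is only an $\varepsilon_n$-minimizer in (1), provided $\sum\sqrt{\lambda_n\varepsilon_n}<\infty$. This follows from a standard restarting argument. The exact sequence restarted from $x^N$ converges, and by nonexpansiveness it stays within $\sum_{n>N}\sqrt{2\lambda_n\varepsilon_n}$ of the inexact one. The latter is therefore Cauchy.

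(ii) If $\inf\lambda_n>0$, Theorem 1 holds with weak convergence for continuous convex data on a Hilbert space. The proof of (9) is unchanged, and it gives $v^n\to0$. Thus $\limsup F_n(x^n)\le f^*$, so weak cluster points are optimal. The last step of the proof shows that there is only one.

## 4. Necessity of the Growth Conditions

All the counterexamples use the constraints

$$f_1(x)=x_2,\qquad f_2(x)=\|x\|^2-1.\tag{12}$$

They satisfy Slater's condition, and $f_2$ is coercive.

**Theorem 4.** *Let $h$ satisfy (A), let the parameters satisfy (C) and $\inf\lambda_n>0$, and let $x^0\in\mathbb R^d$. In each of the following cases, there is a nonnegative convex $f_0$ of the stated class for which the sequence (1), with constraints (12), does not converge.*

*(a) $d\ge2$ and $\sup t_n/r_n=\infty$; class $C^1$.*

*(b) $d\ge2$ and $\sum\lambda_nr_n^{-s}=\infty$, where $s=k+\alpha$; class $C^{k,\alpha}$.*

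*(c) $d\ge3$ and $\sum\lambda_nr_n^{-2}=\infty$; class $C^\infty$.*

*Proof.* The solution set will be a segment. We show that an arbitrarily small perturbation of the objective drives the iterates toward either end, and then we superpose infinitely many such perturbations.

*Step 1: a function of one variable.* We choose a convex $C^1$ function $\theta$ vanishing on $(-\infty,0]$. The function $\vartheta(t)=t\theta'(t)-\theta(t)$ is then nonnegative and nondecreasing.

In case (a), take indices $k_j$ with $t_{k_j}\ge2^jr_{k_j}$. Let $\theta''=\sum_{j\ge1}2^{-j}\nu_j$, where $\nu_j$ is the uniform probability density on $[1/(8r_{k_j}),1/(4r_{k_j})]$. Since $\vartheta(t)=\int_0^t\xi\,\theta''(\xi)\,d\xi$, the $j$th term contributes at least $2^{-j}/(8r_{k_j})$ to $\vartheta(1/(4r_n))$ for every $n\le k_j$. In case (b), take $\theta(t)=(t^+)^s$. In both cases,

$$\sum_n\lambda_n\vartheta\Big(\frac1{4r_n}\Big)=\infty.\tag{13}$$

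In case (c), choose $b_n\downarrow0$, and then a $C^\infty$ function $\theta$ positive on $(0,\infty)$, such that

$$\sum_n\frac{\lambda_nb_n}{r_n^2}=\infty,\qquad\sum_n\lambda_n\theta(b_n)<\infty.\tag{14}$$

By the Abel–Dini theorem, $b_n=(\sum_{i\le n}\lambda_ir_i^{-2})^{-1}$ is suitable. For $\theta$, take $\sum_j\kappa_j\theta_0(\cdot-1/j)$, where $\theta_0$ is smooth, convex, and zero exactly on $(-\infty,0]$. Each term is nonzero at only finitely many $b_n$, so sufficiently small $\kappa_j>0$ give both smoothness and (14).

*Step 2: a family of objectives.* Write $u=x_1$ and $y=x_2$. Put $w=x_2$ in cases (a) and (b), and $w=x_3$ in case (c).

Let $\chi\ge0$ be smooth, equal to $1$ for $\|x\|^2\le4$ and to $0$ for $\|x\|^2\ge5$. Let $\Gamma(x)=\gamma(\|x\|^2)$, where $\gamma$ is smooth and convex, $\gamma=0$ on $(-\infty,2]$, and $\gamma'(3)\ge1$. For $\sigma=\pm1$ and $0\le\eta\le1$, define

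$$\varphi_{\sigma,\eta}(x)=\chi(x)\,(3+\sigma u)\,\theta\Big(\frac w{3+\sigma u}-\eta\Big),$$

extended by zero outside the support of $\chi$. These functions are nonnegative, and they are uniformly bounded in $C^1$, in $C^{k,\alpha}$, or in each $C^l$, according to the case.

The factor multiplying $\chi$ is a perspective function, so it is convex near $\operatorname{supp}\chi$. If $\phi$ is smooth and convex there, then $\nabla^2(\chi\phi)\succeq-K\|\phi\|_{C^1}I$ on the shell $4\le\|x\|^2\le5$, and $\nabla^2(\chi\phi)\succeq0$ elsewhere. On this shell, $\nabla^2\Gamma\succeq2I$. By mollification, there is thus $\epsilon_*>0$ such that all the functions $\Gamma+\epsilon_*\varphi_{\sigma,\eta}$ are convex. In case (c), we also take $\epsilon_*$ so small that $\Gamma+\epsilon_*\chi y^2/(3+w)$ is convex.

In cases (a) and (b), put

$$G=(y-1)^2+\sum_{i\ge3}x_i^2+\Gamma.$$

In case (c), put

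$$G=(y-1)^2+\sum_{i\ge4}x_i^2+\theta(w/5)+\theta(-w)+\epsilon_*\frac{\chi y^2}{3+w}+2\Gamma.$$

Every finite or infinite sum

$$f_0=G+\sum_j\epsilon_j\varphi_{\sigma_j,\eta_j},\qquad\epsilon_j>0,\quad\sum_j\epsilon_j\le\epsilon_*,\tag{15}$$

is nonnegative, convex, and of the required class. Its minimum on $C$ is $1$, attained exactly on

$$X^*=\{(u,0,\dots,0):|u|\le1\}.$$

The terms with $\eta_j>0$ vanish near $X^*$.

*Step 3: steering.* Suppose that the sum (15) is finite, that its last term is $\epsilon\varphi_{\sigma,0}$, and that all the other terms have $\eta_j>0$. We claim that $\sigma u_n>1/2$ for infinitely many $n$.

By reflection, we may take $\sigma=1$. Suppose that $u_n\le1/2$ for all large $n$. By Lemma 1, the iterates approach $X^*$. From now on, we consider only large $n$. Put

$$\tau_n=\frac{w_n}{3+u_n},\qquad c_n=4r_nf_2^+(x^n).$$

If $c_n>0$, then $u_n<-1/2$. So the first component of $v^n=\nabla F_n(x^n)$ satisfies

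$$v_1^n=-\epsilon\vartheta(\tau_n)+c_nu_n\le-\epsilon\vartheta(\tau_n)-c_n/2\le0.$$

The partial sums $\sum_{n\le N}\lambda_nv^n=\nabla h(x^0)-\nabla h(x^N)$ are bounded. Hence $\partial_1h(x^n)$ converges, and

$$\sum_n\lambda_n\big(\vartheta(\tau_n)+c_n\big)<\infty.\tag{16}$$

Since $\partial_1h$ is injective on $X^*$, the sequence $\{x^n\}$ converges. As $\inf\lambda_n>0$, it follows that $v^n\to0$ and $c_n\to0$. The second component is $v_2^n=-2+2r_ny_n^++o(1)$, so

$$r_ny_n\to1.$$

In cases (a) and (b), this gives $\tau_n\ge1/(4r_n)$, and (16) contradicts (13).

In case (c), we have $\theta'(w_n/5)\le\theta'(\tau_n)$. The third component therefore satisfies

$$\begin{aligned}v_3^n&=\tfrac15\theta'(w_n/5)-\theta'(-w_n)-\frac{\epsilon_*y_n^2}{(3+w_n)^2}+\epsilon\theta'(\tau_n)+c_nw_n\\&\le(1+\epsilon)\theta'(\tau_n)+c_n-\frac{\epsilon_*}{10r_n^2}.\end{aligned}$$

The series $\sum\lambda_nb_nv_3^n$ converges by Dirichlet's test. With (14) and (16), this forces $\sum\lambda_nb_n\theta'(\tau_n)=\infty$. But convexity gives

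$$b_n\theta'(\tau_n)\le\theta(b_n)+\vartheta(\tau_n),$$

so the same series is finite by (14) and (16). This contradiction proves the claim.

*Step 4: superposition.* For fixed $n$, the point $x^n$ depends continuously on the convex objective with respect to uniform convergence. This follows by induction on $n$, since minimizers of finite convex functions converge when the functions converge locally uniformly to one with a unique minimizer.

Let $L>0$ bound all the $\varphi_{\sigma,\eta}$. Put $G_0=G$, $n_0=0$ and $\sigma_j=(-1)^j$. Given $G_{j-1}$ and positive numbers $\rho_1,\dots,\rho_{j-1}$, set

$$\epsilon_j=2^{-j}\min\{\epsilon_*,\rho_1/L,\dots,\rho_{j-1}/L\},\qquad\widetilde G_j=G_{j-1}+\epsilon_j\varphi_{\sigma_j,0}.$$

By Step 3, the iterates for $\widetilde G_j$ satisfy $\sigma_ju_{n_j}>1/2$ for some $n_j>n_{j-1}$. By continuity, there is $\rho_j>0$ such that this inequality holds for every convex objective within uniform distance $2\rho_j$ of $\widetilde G_j$. Choose $\eta_j\in(0,1]$ so small that

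$$G_j=G_{j-1}+\epsilon_j\varphi_{\sigma_j,\eta_j}$$

is within $\rho_j$ of $\widetilde G_j$.

The limit $f_0=\lim G_j$ has the form (15), and it is within $\rho_j$ of $G_j$ for every $j$. Its iterates satisfy $(-1)^ju_{n_j}>1/2$ for all $j$, so they do not converge. □

**Corollary 1.** *Assume (A), (C) and $0<\underline\lambda\le\lambda_n\le\overline\lambda$. Consider the problems that satisfy Slater's condition and have a coercive constraint. For each line of the table in Section 1, method (1) converges for all such problems of that class, from every starting point, if and only if the condition on that line holds.*

*Proof.* We have $n\underline\lambda\le t_n\le n\overline\lambda$. The first line follows from Theorems 1 and 4(a), and the second from Theorems 3 and 4(b). The last two follow from Theorems 2, 4(b) and 4(c). □

## 5. Example

The improvement over (2) cannot come from a better estimate of the envelopes. Take $d=m=1$, $f_0(x)=-2x$, $f_1(x)=x$, $h(x)=x^2/2$ and $\lambda_n=1$. At the origin, the envelope of the constrained objective equals $0$, while that of $F_n$ equals

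$$\min_x\Big\{-2x+r_n(x^+)^2+\frac{x^2}2\Big\}=-\frac1{r_n+1/2}.$$

Even for this linear problem, the envelope distances used in [3] are summable only when (2) holds.

Now take $r_n=n^\beta$ with $\beta>0$, for which (2) requires $\beta>1$. In the setting of Corollary 1, convergence is guaranteed:

- for arbitrary convex data in dimension $d\ge2$, exactly when $\beta\ge1$;
- for $C^\infty$ data in dimension $d\ge3$, exactly when $\beta>1/2$;
- for $C^\infty$ data in the plane, for every $\beta>0$.

## 6. Conclusion

In the setting of [3], with exact steps and $d\ge2$, the growth needed for convergence does not depend on the kernel.

(i) For arbitrary convex data, at least linear growth of $r_n$ is necessary and sufficient. Its general form $t_n=O(r_n)$ is sufficient under (A)–(C) alone, with no bounds on the steps and no coercivity.

(ii) Continuous differentiability of the data does not lower this threshold, whereas Hölder continuity of the gradients does.

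(iii) Smoothness beyond $C^{1,1}$ lowers it further in the plane, and in no higher dimension.

We have not treated kernels whose domain has a boundary, and we have proved necessity only for steps bounded away from zero.
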